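# Restricted NCP-functions that require regularity only on the zero sets of the mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonnegatively constrained minimization reformulation of the nonlinear complementarity problem for a continuously differentiable mapping $F$. Its KKT points are known to be solutions under a regularity condition, which is usually verified by showing that $\nabla F$ is everywhere a $P_0$-matrix. We introduce an explicit one-parameter family of restricted NCP-functions for which each principal minor needs to be controlled only where the corresponding components of $F$ vanish. If the minors are positive there, then all KKT points in a given compact set are solutions once the parameter is small. On a cube, this condition is also necessary, for every choice of continuous nonnegative restricted NCP-function, if the conclusion is to survive perturbing $F$, fixing variables and moving lower bounds. For second-order KKT points and twice continuously differentiable $F$, the minors need only be nonzero, subject to additional conditions at points where $x_i=F_i(x)=0$ for some $i$. This covers problems with exponentially many isolated solutions. Under a growth condition on $F$, the results apply to the whole level set of any given starting point.

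**Key words:** Nonlinear complementarity problem, restricted NCP-function, merit function, KKT point, second-order optimality condition, bounded level sets.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem asks for a vector $x$ with

$$\text{[NCP]}\qquad x\ge0,\quad F(x)\ge 0,\quad \langle x,F(x)\rangle=0 .$$

Put $S=\{(a,b)\mid a\ge0\}$ and $Q=\{(a,b)\in S\mid b\ge0,\ ab=0\}$. A *nonnegative restricted NCP-function* is a function $\phi:S\to[0,\infty)$ whose zero set is $Q$. For such a function, the solutions of the NCP are the feasible points of value zero of

$$\min_{x\ge0}\ f(x),\qquad f(x)=\sum_{i=1}^n\phi(x_i,F_i(x)). \tag{1}$$

Descent methods generally deliver only a KKT point, that is, a point with

$$x\ge0,\quad \nabla f(x)\ge0,\quad \langle x,\nabla f(x)\rangle=0. \tag{2}$$

We call a KKT point or a local minimizer *spurious* if its objective value is positive.

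Conditions that exclude spurious KKT points were given by Facchinei and Kanzow [5], Fischer [9] and Solodov [17]. Our starting point is the paper of Yamashita and Fukushima [18]. Their class $\Phi_{++}$ consists of the differentiable restricted NCP-functions such that $\partial_b\phi$ vanishes exactly on $Q$, $\partial_a\phi\,\partial_b\phi>0$ off $Q$, and $\partial_b\phi(0,\cdot)\le0$. It contains their function

$$\phi_A(a,b)=a[b]_+^3+\tfrac12\bigl(\sqrt{a^2+b^2}-a-b\bigr)^2 .$$

Their main result [18, Theorem 2.2] says that, for $\phi\in\Phi_{++}$, a KKT point is a solution exactly when it is *regular* (see Definition 2.1). A point is regular if $\nabla F$ is a $P_0$-matrix there. Conditions of the same kind for other reformulations appear in [1, 4, 7, 15] and [6, Chapter 9].

These conditions involve the Jacobian at points that may be far from satisfying any of the equations $F_i(x)=0$, and they fail for very simple problems. In Billups' example $F(x)=(x-1)^2-1.01$ [2], the solution is unique, but $x=0$ is a spurious local minimizer for $\phi_A$. The usual remedies are algorithmic, such as proximal perturbation [3] or tunneling and filled functions [12].

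We change the NCP-function instead. For $0<\varepsilon\le1$ define

$$\sigma_\varepsilon(b)=\frac{b}{\sqrt{b^2+\varepsilon^2}}+\varepsilon b,\qquad \phi^\varepsilon(a,b)=\phi(a,\sigma_\varepsilon(b)),\qquad f_\varepsilon(x)=\sum_{i=1}^n\phi^\varepsilon(x_i,F_i(x)). \tag{3}$$

Increasing transformations of the arguments of an NCP-function go back to Mangasarian [14]. Smooth approximations of step functions were used by Haddou and Maheux [11] to construct approximate complementarity problems. In (3) the reformulation is exact for every $\varepsilon$, and the parameter serves to remove spurious points. We take the base function $\phi$ from the following classes.

**Definition 1.1** $\Phi_*$ is the class of continuously differentiable nonnegative restricted NCP-functions such that

- **D.1** $b\,\partial_a\phi(a,b)>0$ whenever $a\ge0$ and $b\ne0$;
- **D.2** $b\,\partial_b\phi(a,b)>0$ whenever $(a,b)\in S\setminus Q$.

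$\Phi_{**}$ is the class of $\phi\in\Phi_*$ such that

- **D.3** $\nabla\phi$ is locally Lipschitz on $S$;
- **D.4** on each compact subset of $\{a>0\}$, $|\partial_a\phi|\le C|\partial_b\phi|$ for some constant $C$.

Every $\phi\in\Phi_*$ has $\partial_b\phi=0$ on $Q$ and $\partial_a\phi(a,0)=0$. Hence $\Phi_*\subset\Phi_{++}$. Besides $\phi_A$ we use the following variant of Solodov's function $a[b]_+^2+[-b]_+^2$:

$$\phi_E(a,b)=(e^a-1)[b]_+^2+e^{-a}[-b]_+^2 .$$

**Theorem 1.1** *We have $\phi_A\in\Phi_{**}$ and $\phi_E\in\Phi_*$. If $\phi\in\Phi_*$, then $\phi^\varepsilon\in\Phi_*$.*

**Proof.** Put $r=\sqrt{a^2+b^2}$ and $\psi=a+b-r$. Off the origin,

$$\partial_a\phi_A=[b]_+^3+(1-a/r)\psi,\qquad \partial_b\phi_A=3a[b]_+^2+(1-b/r)\psi. \tag{4}$$

The function $\psi$ vanishes on $Q$ and has the sign of $b$ on $S\setminus Q$. This gives D.1 and D.2. The term $a[b]_+^3$ is twice continuously differentiable. The term $\psi^2$ is smooth off the origin and positively homogeneous of degree two, so its Hessian is bounded there. This gives D.3. The two summands in each formula of (4) never have opposite signs. Hence, for $a>0$,

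$$|\partial_a\phi_A|\le\max\Bigl\{\frac{[b]_+}{3a},\frac{r-a}{r-b}\Bigr\}|\partial_b\phi_A|,$$

which gives D.4. The claim for $\phi_E$ follows by differentiation. The last claim holds because $\sigma_\varepsilon$ is smooth, $\sigma_\varepsilon(0)=0$ and $\sigma'_\varepsilon>0$. $\square$

Our aim is to show that, on a compact set and for small $\varepsilon$, the regularity hypothesis of [18] can be replaced by

$$F_I(x)=0\ \Longrightarrow\ \det\nabla F(x)_I>0\qquad\text{for every index set } I. \tag{5}$$

Thus a minor of order $k$ is tested only where $k$ equations hold, and nothing is assumed where no component of $F$ vanishes. Determinant conditions at solutions are familiar from uniqueness theory [13], but to our knowledge (5) has not been used to exclude spurious KKT points.

Section 2 proves this result and a converse for subproblems of perturbed mappings. Section 3 shows that, for second-order KKT points of a $C^2$ problem, "$>0$" can be replaced by "$\ne0$" at points having no index with $x_i=F_i(x)=0$. Section 4 bounds the level sets uniformly in $\varepsilon$ under a growth condition and gives examples.

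Our notation is as follows. The columns of $\nabla F(x)$ are the gradients $\nabla F_i(x)$, and $e_i$ is the $i$th unit vector. For a matrix $M$, $M_{IJ}$ is the submatrix with rows in $I$ and columns in $J$, $M_I=M_{II}$, and $\det M_\emptyset=1$. We put $Z(x)=\{i\mid F_i(x)=0\}$. For a compact set $X$ and a $C^1$ mapping $G$, we put $\|G\|_X=\max_{x\in X}(\|G(x)\|+\|\nabla G(x)\|)$. KKT points and local minimizers of $f_\varepsilon$ always refer to the constraint $x\ge0$.

A $P$-matrix has positive principal minors, and a $P_0$-matrix has nonnegative ones. By [8], $M$ is a $P$-matrix if and only if every $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$.

## 2. KKT points of the minimization problem

In this section we first weaken the pointwise regularity condition of [18]. We then derive (5) as a sufficient condition and prove a converse.

The following facts are immediate from (3):

$$|\sigma_\varepsilon(b)|\le1+|b|,\qquad |\sigma_\varepsilon(b)|\ge\tfrac12\ \text{ if } |b|\ge\varepsilon, \tag{6}$$

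$$\sigma_\varepsilon'(b)=\varepsilon+\frac{\varepsilon^2}{(b^2+\varepsilon^2)^{3/2}},\qquad \sigma_\varepsilon''(b)=-\frac{3b\,(\sigma'_\varepsilon(b)-\varepsilon)}{b^2+\varepsilon^2}. \tag{7}$$

For $x\ge0$ let

$$\mathcal P=\{i\mid x_i>0,\ F_i(x)>0\},\quad \mathcal N=\{i\mid F_i(x)<0\},\quad \mathcal C=\{i\mid (x_i,F_i(x))\in Q\}.$$

Given $\phi\in\Phi_*$, write

$$s_i=\sigma_\varepsilon(F_i(x)),\quad u_i=\partial_a\phi(x_i,s_i),\quad v_i=\partial_b\phi(x_i,s_i),\quad z_i=\sigma_\varepsilon'(F_i(x))\,v_i . \tag{8}$$

Then $\nabla f_\varepsilon(x)=u+\nabla F(x)z$.

**Lemma 2.1** *Let $\phi\in\Phi_*$ and let $x$ be a spurious KKT point of $f_\varepsilon$. Then*

$$z\ne0,\quad z_{\mathcal P}>0,\quad z_{\mathcal N}<0,\quad z_{\mathcal C}=0, \tag{9}$$

$$0<z_iu_i\le-z_i(\nabla F(x)z)_i\quad\text{whenever } z_i\neq0. \tag{10}$$

**Proof.** The set $\mathcal P\cup\mathcal N$ is nonempty, and $s_i$ has the sign of $F_i(x)$. So D.1 and D.2 give (9) and the first inequality in (10). By (2), $[\nabla f_\varepsilon(x)]_i$ is zero for $i\in\mathcal P$ and nonnegative for $i\in\mathcal N$. Hence $z_i[\nabla f_\varepsilon(x)]_i\le0$, which is the second inequality. $\square$

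For $y\in\mathbb R^n$ and $\delta>0$, let $D_\delta(y)$ be the diagonal matrix whose $i$th entry is $1$ if $|y_i|\ge\delta$ and $0$ otherwise.

**Definition 2.1** Let $\delta>0$ and $K\ge0$. A point $x\ge0$ is *$(\delta,K)$-regular* if every vector $z$ satisfying (9) has an index $i$ with

$$z_i\ne0\quad\text{and}\quad z_i\bigl[(\nabla F(x)+KD_\delta(F(x)))z\bigr]_i\ge0. \tag{11}$$

It is *regular* if this holds with $K=0$.

In [18], regularity asks for a vector $y\neq0$ with $y_{\mathcal P}\ge0$, $y_{\mathcal N}\le0$, $y_{\mathcal C}=0$ and $\langle y,\nabla F(x)z\rangle\ge0$. The two definitions agree, since the vectors with these signs are the nonnegative combinations of the $z_ie_i$. A regular point is $(\delta,K)$-regular for all $\delta$ and $K$.

**Theorem 2.1** *Let $\phi\in\Phi_*$ and $R,\delta,K>0$. There is $\varepsilon_0>0$, depending only on $\phi,R,\delta,K$, with the following property. For every $n$, every $F$ and every $\varepsilon\le\varepsilon_0$, a KKT point $x$ of $f_\varepsilon$ with $\|x\|_\infty\le R$ and $\|F(x)\|_\infty\le R$ solves the NCP if and only if it is $(\delta,K)$-regular. For $\phi=\phi_E$ one may take $R=\infty$.*

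**Proof.** By D.1 and compactness, there is $\gamma>0$ such that

$$|\partial_a\phi(a,s)|\ge\gamma|\partial_b\phi(a,s)|\qquad\text{for } 0\le a\le R,\quad \tfrac12\le|s|\le1+R.$$

For $\phi_E$ we have $|\partial_a\phi_E(a,s)|\ge\frac{|s|}2|\partial_b\phi_E(a,s)|$ on all of $S$, so $\gamma=1/4$ works with $R=\infty$. Choose $\varepsilon_0\le\min\{1,\delta\}$ with $K(\varepsilon_0+\varepsilon_0^2/\delta^3)<\gamma$.

At a solution no vector satisfies (9), so a solution is $(\delta,K)$-regular. Conversely, suppose that $x$ is spurious, and define $u,z$ by (8). If $z_i\ne0$ and $|F_i(x)|\ge\delta$, then (6) and (7) give

$$|u_i|\ge\gamma|v_i|=\frac{\gamma|z_i|}{\sigma_\varepsilon'(F_i(x))}>K|z_i|.$$

Together with (10), this shows that every $i$ with $z_i\ne0$ satisfies

$$z_i\bigl[(\nabla F(x)+KD_\delta(F(x)))z\bigr]_i\le-z_iu_i+K[D_\delta(F(x))]_{ii}z_i^2<0 .$$

Thus $x$ is not $(\delta,K)$-regular. $\square$

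Since $K$ may be arbitrarily large and $\delta$ arbitrarily small, only the indices in $Z(x)$ remain in the limit.

**Definition 2.2** A point $x\ge0$ is *zero-regular* if $\det\nabla F(x)_I>0$ for all $I\subseteq Z(x)$.

This is condition (5) at the point $x$.

**Lemma 2.2** *Suppose that every point of a compact set $X\subset\mathbb R^n_+$ is zero-regular. Then there are $\delta,K,\eta>0$ such that $\nabla G(x)+KD_\delta(G(x))$ is a $P$-matrix for all $x\in X$ and all $C^1$ mappings $G$ with $\|G-F\|_X\le\eta$.*

**Proof.** Otherwise there are mappings $G^k$ with $\|G^k-F\|_X\to0$, points $x^k\in X$ and unit vectors $w^k$ such that

$$w_i^k(\nabla G^k(x^k)w^k)_i+k\,[D_{1/k}(G^k(x^k))]_{ii}(w_i^k)^2\le0\qquad\text{for all } i.$$

We may assume that $x^k\to\bar x$ and $w^k\to w\ne0$. The first term is bounded. If $F_i(\bar x)\ne0$, the diagonal entry equals $1$ for large $k$, and so $w_i=0$. Thus $w$ is supported in $Z(\bar x)$. Dropping the second term and passing to the limit gives $w_i(\nabla F(\bar x)w)_i\le0$ for all $i$. Hence $\nabla F(\bar x)_{Z(\bar x)}$ is not a $P$-matrix, a contradiction. $\square$

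For a compact set $X\subset\mathbb R^n_+$, let $X_0$ be the closure of the set of points of $X$ that are not regular. This set does not depend on $\phi$ or $\varepsilon$, and it is empty if $\nabla F$ is a $P_0$-matrix throughout $X$. We can now state our first main result.

**Theorem 2.2** *Let $\phi\in\Phi_*$ and let $X\subset\mathbb R^n_+$ be compact. Suppose that every point of $X_0$ is zero-regular, as is the case if (5) holds on $X$. Then there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, every KKT point of $f_\varepsilon$ in $X$ solves the NCP.*

**Proof.** Lemma 2.2, applied to $X_0$, gives $\delta,K>0$ for which all points of $X_0$ are $(\delta,K)$-regular. (If $X_0$ is empty, take any $\delta$ and $K$.) The other points of $X$ are regular. Apply Theorem 2.1 with $R$ bounding $x$ and $F(x)$ on $X$. $\square$

**Remark.** Compactness cannot be dropped. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero outside $[-\frac12,\frac12]$. Put

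$$F_2(x)=(x_1-1)^2x_2-1,\qquad F_1(x)=2+\chi(F_2(x))\sin\frac1{x_1-1},$$

with $F_1=2$ on the line $x_1=1$. The mapping is smooth. It satisfies (5) everywhere, because $F_1\ge1$ and $\partial F_2/\partial x_2>0$ where $F_2=0$. Let $\phi$ be any member of $\Phi_*$, for instance one of the functions (3). On the curve $F_2=0$, $x_1>1$, we have $\nabla f=(h'(x_1),0)$, where $h(t)=\phi(t,2+\sin\frac1{t-1})$. Since $\phi(1,1)<\phi(1,3)$, the function $h$ oscillates as $t\downarrow1$. So there is an unbounded sequence of spurious KKT points.

We next show that zero-regularity is the exact condition for a robust form of the conclusion. The $P_0$ condition is inherited when variables are fixed or lower bounds are moved. Accordingly, for a mapping $G$, a nonempty index set $I$ and a point $l\in X$, we consider the *subproblem*

$$\min\ \sum_{i\in I}\phi(x_i-l_i,G_i(x))\quad\text{subject to}\quad x_I\ge l_I,\quad x_j=l_j\ (j\notin I). \tag{12}$$

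**Theorem 2.3** *Let $X=[0,R]^n$ with $R>0$. The following statements are equivalent, where $G$ ranges over $C^1$ mappings.*

*(a) Every point of $X$ is zero-regular for $F$.*

*(b) For each $\phi\in\Phi_*$ there are $\eta,\varepsilon_0>0$ such that, if $\|G-F\|_X\le\eta$ and $\varepsilon\le\varepsilon_0$, no subproblem (12) formed with $\phi^\varepsilon$ has a spurious KKT point in $X$.*

*(c) There is $\eta>0$ such that each $G$ with $\|G-F\|_X\le\eta$ admits a continuous nonnegative restricted NCP-function, which may depend on $G$, for which no subproblem (12) has a spurious local minimizer in $X$.*

**Proof.** Assume (a) and take $\delta,K,\eta$ from Lemma 2.2. In the variables $x_I-l_I$, problem (12) has the form (1). Principal submatrices of $P$-matrices are $P$-matrices, so its feasible points in $X$ are $(\delta,K)$-regular. The vectors $x_I-l_I$ and $G(x)$ are uniformly bounded, and Theorem 2.1 gives (b). Clearly (b) implies (c).

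Now suppose that $\bar x\in X$ is not zero-regular, and let $M=\nabla F(\bar x)$. Choose a minimal set $I\subseteq Z(\bar x)$ with $\det M_I\le0$. Take $k\in I$ and put $J=I\setminus\{k\}$, so that $\det M_J>0$. For an interior point $\hat x$ of $X$ and $\mu>0$, define

$$G(x)=F(x-\hat x+\bar x)-\mu(x_k-\hat x_k)e_k .$$

We can make $\|G-F\|_X$ arbitrarily small by taking $\hat x$ near $\bar x$ and $\mu$ small. Moreover,

$$G_I(\hat x)=0,\qquad \nabla G(\hat x)_J=M_J,\qquad \det\nabla G(\hat x)_I=\det M_I-\mu\det M_J<0 .$$

Fix $x_j=\hat x_j$ for $j\notin I$. By the implicit function theorem, the equations $G_J(x)=0$ define a curve near $\hat x$, parametrized by $x_k$. Along this curve the derivative of $G_k$ at $\hat x$ is $\det\nabla G(\hat x)_I/\det M_J<0$. Hence there is a closed ball $U\subset\operatorname{int}X$, with center $\hat x$ and radius $2\rho$, in which $\hat x$ is the only point satisfying

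$$x_j=\hat x_j\ (j\notin I),\qquad G_J(x)=0,\qquad G_k(x)\ge0,\qquad x_k\ge\hat x_k. \tag{13}$$

Let $\phi$ be any continuous nonnegative restricted NCP-function. For $0\le\tau\le\rho$ define $l^\tau\in X$ by $l^\tau_J=0$, $l_k^\tau=\hat x_k+\tau$ and $l_j^\tau=\hat x_j$ for $j\notin I$. Let $B$ be the set of feasible points of the subproblem for $l^0$ with $\|x-\hat x\|\le\rho$. For $x\in B$, let $h_\tau(x)$ be the objective value of the subproblem for $l^\tau$ at $x+\tau e_k$.

If $h_\tau(x)=0$, then $x+\tau e_k$ lies in $U$ and satisfies (13), which forces $\tau=0$ and $x=\hat x$. In particular, $h_0$ has a positive minimum on $\{x\in B\mid\|x-\hat x\|=\rho\}$, while $h_0(\hat x)=0$. Since $h_\tau\to h_0$ uniformly on $B$, for small $\tau>0$ a minimizer $x$ of $h_\tau$ on $B$ satisfies $\|x-\hat x\|<\rho$. Then $x+\tau e_k\in X$ is a local minimizer of the subproblem for $l^\tau$, and its value is positive. Thus (c) fails. $\square$

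## 3. Second-order optimality conditions and strict complementarity

When an NCP has several isolated solutions, one cannot expect all KKT points to be solutions. For $n=1$, every differentiable nonnegative merit function has a spurious stationary point between two isolated solutions. In this section we show that a second-order test can still separate the solutions from the other KKT points. Throughout the section, $F$ is twice continuously differentiable.

**Definition 3.1** A KKT point $x$ of $f$ is a *second-order KKT point* if

$$\Delta f(x;d):=\limsup_{t\downarrow0}\frac{f(x+td)+f(x-td)-2f(x)}{t^2}\ge0$$

for every $d$ such that $d_j=0$ whenever $x_j=0$.

Every local minimizer has this property. Where $f$ is twice differentiable, it says that the Hessian with respect to the positive variables is positive semidefinite.

**Definition 3.2** Let $x\ge0$, $M=\nabla F(x)$, $\alpha=\{i\in Z(x)\mid x_i>0\}$ and $\beta=\{i\in Z(x)\mid x_i=0\}$. The point $x$ is *zero-nonsingular* if

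- **N.1** $\det M_I\,\det M_{I\cup J}>0$ for all $I\subseteq\alpha$ and $J\subseteq\beta$;
- **N.2** the vectors $\nabla F_i(x)$ $(i\in Z(x))$ and $e_j$ $(x_j=0)$ are linearly independent.

Condition N.1 is Robinson's strong regularity [16] for each of the complementarity problems in the variables $I\cup\beta$, $I\subseteq\alpha$. If $\beta=\emptyset$, then N.2 follows from $\det M_\alpha\ne0$, and the definition reduces to

$$\det\nabla F(x)_I\ne0\qquad\text{for all } I\subseteq Z(x).$$

In that case the minors may have any signs. The next theorem is our second main result.

**Theorem 3.1** *Let $F$ be twice continuously differentiable, let $\phi\in\Phi_{**}$, and let $X\subset\mathbb R^n_+$ be compact. Suppose that each point of $X_0$ is zero-regular or zero-nonsingular. Then there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, every second-order KKT point of $f_\varepsilon$ in $X$ solves the NCP. In particular, $f_\varepsilon$ has no spurious local minimizer in $X$.*

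**Proof.** Suppose that $\varepsilon_k\to0$ and that $x^k\in X$ is a spurious second-order KKT point of $f_{\varepsilon_k}$. We suppress the index $k$, use the notation (8), and abbreviate

$$F_i=F_i(x),\qquad \sigma_i'=\sigma'_\varepsilon(F_i),\qquad \sigma_i''=\sigma''_\varepsilon(F_i),\qquad m=\|z\|>0 .$$

After passing to a subsequence, $x\to\bar x$ and $z/m\to w\ne0$. By Lemma 2.1 the points $x$ are not regular, so $\bar x\in X_0$. Let $M,\alpha,\beta$ be as in Definition 3.2 at $\bar x$, and put $Z=Z(\bar x)$ and $W=\{i\mid w_i\ne0\}$.

Below, $c$ and $C$ denote positive constants independent of $k$, and all estimates are for large $k$. By (6), the pairs $(x_i,s_i)$ stay in a compact subset of $S$. In particular, $v$ is bounded.

*Step 1: $W\subseteq Z$, and $\bar x$ is zero-nonsingular.* From (10) we obtain

$$w_i(Mw)_i\le0\qquad\text{for all } i. \tag{14}$$

For $i\in W$, (10) also gives $|u_i|\le Cm$. Since $z_i/m\to w_i\neq0$ and $v$ is bounded,

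$$m\le C\sigma_i'\qquad(i\in W). \tag{15}$$

If $|F_i|\ge\varepsilon$, then $|s_i|\ge\frac12$, and D.1 gives $|u_i|\ge c$. Therefore

$$i\in W,\quad |F_i|\ge\varepsilon\quad\Longrightarrow\quad\sigma_i'\ge c. \tag{16}$$

For $i\notin Z$ we have $|F_i|\ge\varepsilon$ and $\sigma_i'\to0$ by (7). Hence $W\subseteq Z$. By (14), $M_Z$ is not a $P$-matrix. So $\bar x$ is not zero-regular and must be zero-nonsingular.

*Step 2: $F_i/\varepsilon$ is bounded for each $i\in W\cap\alpha$.* Suppose instead that $|F_i|/\varepsilon\to\infty$ along a subsequence. We construct a direction of negative curvature. By N.2 and continuity, there are vectors $d$, bounded in $k$, such that the numbers $p_j=\langle\nabla F_j(x),d\rangle$ satisfy

$$p_i=1,\qquad p_j=0\quad(j\in Z\setminus\{i\}),\qquad\text{and}\qquad d_j=0\quad(\bar x_j=0).$$

For large $k$, $x_j=0$ implies $\bar x_j=0$. So $d$ is admissible in Definition 3.1.

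Let $\Lambda$ be a Lipschitz constant of $\nabla\phi$ on a compact convex subset of $S$ that contains a relative neighborhood of every $(x_j,s_j)$. The curve $\xi_j(t)=(x_j+td_j,\ \sigma_\varepsilon(F_j(x+td)))$ is twice continuously differentiable. For small $|t|$,

$$\phi(\xi_j(t))\le\phi(\xi_j(0))+\langle\nabla\phi(\xi_j(0)),\xi_j(t)-\xi_j(0)\rangle+\tfrac\Lambda2\|\xi_j(t)-\xi_j(0)\|^2 .$$

Add these inequalities for $t$ and $-t$, sum over $j$, divide by $t^2$ and let $t\downarrow0$. This gives

$$\Delta f_\varepsilon(x;d)\le\sum_{j=1}^n\Bigl[v_j\sigma_j''p_j^2+z_j\langle d,\nabla^2F_j(x)d\rangle+\Lambda\bigl(d_j^2+(\sigma_j')^2p_j^2\bigr)\Bigr].$$

We have $v_j\sigma_j''\le0$ for all $j$, by (7) and (9). For $j\notin Z$ the product $\sigma'_jp_j$ is bounded, and for $j\in Z\setminus\{i\}$ it is zero. Thus

$$\Delta f_\varepsilon(x;d)\le C(1+m)+\Lambda(\sigma_i')^2-|v_i|\,|\sigma_i''|. \tag{17}$$

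By (15) and (16), $1+m\le C\sigma_i'$ and $\sigma_i'-\varepsilon\ge\sigma_i'/2$. Since $|F_i|\ge\varepsilon$, formula (7) gives $|\sigma_i''|\ge3\sigma_i'/(4|F_i|)$. Since $x_i\to\bar x_i>0$ and $|s_i|\ge\frac12$, D.2 gives $|v_i|\ge c$. Substituting in (17), we get

$$\Delta f_\varepsilon(x;d)\le\frac{\sigma_i'}{|F_i|}\Bigl(C|F_i|+\Lambda|F_i|\sigma_i'-c\Bigr).$$

Now $F_i\to0$, and $|F_i|\sigma_i'\le\varepsilon|F_i|+\varepsilon^2/F_i^2\to0$. Hence $\Delta f_\varepsilon(x;d)<0$ for large $k$, a contradiction.

*Step 3: $(Mw)_i=0$ for $i\in W\cap\alpha$.* Step 2 and (7) give $\sigma_i'\ge c/\varepsilon$. By D.4,

$$|u_i|\le C|v_i|=C|z_i|/\sigma_i'\le C\varepsilon m .$$

Since $x_i>0$, (2) gives $u_i+(\nabla F(x)z)_i=0$. Dividing by $m$ and passing to the limit proves the claim.

*Step 4: conclusion.* Put $I=W\cap\alpha$ and $J=W\cap\beta$. The matrix $M_I$ is nonsingular by N.1, and Step 3 gives $w_I=-M_I^{-1}M_{IJ}w_J$. Since $w\ne0$, the set $J$ is nonempty. Moreover,

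$$(Mw)_J=Hw_J,\qquad H=M_J-M_{JI}M_I^{-1}M_{IJ},$$

where $H=M_J$ if $I$ is empty. The principal minors of $H$ are the numbers $\det M_{I\cup J'}/\det M_I$ with $J'\subseteq J$. They are positive by N.1, so $H$ is a $P$-matrix. This contradicts (14). $\square$

**Remark.** A single singular point can destroy the conclusion. Take $\phi=\phi_A$, $F_1(x)=\|x-(1,1)\|^2$ and $F_2\equiv1$. Then $Z(x)$ is empty except at $(1,1)$. On the circle of radius $r\le\frac12$ about $(1,1)$, the first term of $f_\varepsilon$ exceeds an absolute positive constant when $\varepsilon\le r^2$. That term vanishes at the center, while the second term varies on the disc by $O(r)$, uniformly in $\varepsilon$. For small $r$ and all $\varepsilon\le r^2$, the disc therefore contains a local minimizer, and it is spurious.

The strict complementarity property established in [18] is retained.

**Theorem 3.2** *Let $\phi\in\Phi_*$ and $0<\varepsilon\le1$. If $x$ solves the NCP and $x+F(x)>0$, then $x$ is a KKT point of $f_\varepsilon$ with $x+\nabla f_\varepsilon(x)>0$.*

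**Proof.** At a solution, $z=0$ and so $\nabla f_\varepsilon(x)=u$. If $x_i>0$, then $s_i=0$ and $u_i=0$. If $x_i=0$, then $s_i>0$, and $u_i>0$ by D.1. $\square$

## 4. Bounded level sets

To apply Theorems 2.2 and 3.1 to a descent method, we need a compact set that contains the iterates and does not depend on $\varepsilon$. The term $a[b]_+^3$ introduced in [18] provides one. In this section $\phi=\phi_A$ and $\mathcal L_\varepsilon(c)=\{x\ge0\mid f_\varepsilon(x)\le c\}$. We use the following growth condition.

**(G)** Every sequence $x^k\ge0$ with $\|x^k\|\to\infty$ has a subsequence along which, for some $i$, $x_i^k\to\infty$ and $\inf_kF_i(x^k)>0$.

**Theorem 4.1** *Under (G), the set $\bigcup_{0<\varepsilon\le1}\mathcal L_\varepsilon(c)$ is bounded for every $c$.*

**Proof.** If $x\ge0$ and $F_i(x)\ge b>0$, then $f_\varepsilon(x)\ge x_i\,b^3/(b^2+1)^{3/2}$ for all $\varepsilon\le1$. An unbounded sequence in the union would therefore contradict (G). $\square$

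**Corollary 4.1** *Assume (G), let $x^0\ge0$, and put $L_\varepsilon=\mathcal L_\varepsilon(f_\varepsilon(x^0))$. Then $L_\varepsilon$ is compact, and the following hold for all sufficiently small $\varepsilon$.*

*(a) If all points of $\mathbb R^n_+$ are zero-regular, every KKT point of $f_\varepsilon$ in $L_\varepsilon$ solves the NCP.*

*(b) If $F$ is $C^2$ and each point of $\mathbb R^n_+$ is zero-regular or zero-nonsingular, every second-order KKT point of $f_\varepsilon$ in $L_\varepsilon$ solves the NCP.*

**Proof.** By (6), $\sup_{0<\varepsilon\le1}f_\varepsilon(x^0)<\infty$. By Theorem 4.1, the closed sets $L_\varepsilon$ lie in one compact set $X$. Apply Theorems 2.2 and 3.1. $\square$

For a fixed parameter, the level set property of [18] for monotone problems also persists. The proof adapts that of [18, Theorem 4.1].

**Theorem 4.2** *If $F$ is monotone and $F(\hat x)>0$ for some $\hat x>0$, then every set $\mathcal L_\varepsilon(c)$ is bounded.*

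**Proof.** We have $\phi_A^\varepsilon(a,b)\ge\varepsilon^2b^2/2$ for $b\le0$, so $F$ is bounded below on $\mathcal L_\varepsilon(c)$. On this set, monotonicity gives

$$\langle x,F(x)\rangle\ge\langle x,F(\hat x)\rangle+\langle\hat x,F(x)\rangle-\langle\hat x,F(\hat x)\rangle\ge c_1\|x\|-c_2$$

with $c_1>0$. For large $\|x\|$, some $i$ therefore satisfies $x_iF_i(x)\ge c_3\|x\|$, where $c_3=c_1/(2n)$. Then $F_i(x)\ge c_3$, and

$$c\ge f_\varepsilon(x)\ge\varepsilon^3x_iF_i(x)^3\ge\varepsilon^3c_3^3\|x\|.\qquad\square$$

We close the section with examples outside the $P_0$ class. To compare with the unmodified function $\phi_A$, we note the following consequence of (4):

$$\frac{d}{dt}\phi_A(t,g(t))\Big|_{t=0}=2g(0)\bigl(1+2g'(0)\bigr)>0\qquad\text{if } g(0)<0,\ g'(0)<-\tfrac12. \tag{18}$$

**Example 4.1.** For Billups' mapping $F(x)=(x-1)^2-1.01$, (18) shows that $0$ is a spurious strict local minimizer for $\phi_A$. At the only nonnegative zero of $F$ we have $F'>0$, and (G) holds. So Corollary 4.1(a) applies.

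**Example 4.2.** Let $F=H+q$ with $q<0$. Suppose that on $\mathbb R^n_+$ the $C^1$ mapping $H$ is positively homogeneous of degree $\nu\ge1$, that $\partial H_i/\partial x_j\le0$ for $i\ne j$, and that $\max_ix_iH_i(x)>0$ for $x\ne0$. This includes complementarity problems with a strong $M$-tensor [10] and $q<0$.

To verify (G), pass to a subsequence with $x^k/\|x^k\|\to y$ and choose $i$ with $y_iH_i(y)>0$. To verify (5), let $i\in Z=Z(x)$. Euler's identity gives

$$\sum_{j\in Z}\frac{\partial F_i(x)}{\partial x_j}x_j\ \ge\ \sum_{j=1}^n\frac{\partial H_i(x)}{\partial x_j}x_j=\nu H_i(x)=-\nu q_i>0 .$$

A matrix with nonpositive off-diagonal entries that maps a nonnegative vector to a positive vector is a nonsingular $M$-matrix, and hence a $P$-matrix. So Corollary 4.1(a) applies.

The function $\phi_A$ itself can fail on this class. For $F(x)=(x_1^2-x_1x_2-1,\ x_2^2-1)$, the point $(0,1)$ strictly minimizes $f$ on the face $x_1=0$. By (18), $\partial f/\partial x_1=2$ there. It is thus a spurious strict local minimizer.

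**Example 4.3.** The first-order conditions of a Cournot oligopoly form the NCP with

$$F_i(x)=c_i'(x_i)-p(t)-x_ip'(t),\qquad t=x_1+\dots+x_n .$$

Let $p$ and the $c_i$ be $C^2$. Assume that on $[0,\infty)$ the costs $c_i$ are convex with $c_i'(0)>0$, and that $p$ is positive and log-concave with $p'<0$. Then $p(t)\to0$ as $t\to\infty$, which gives (G).

Put $a_i=c_i''-p'>0$ and $b_i=-p'-x_ip''$. Then

$$\det\nabla F(x)_I=\Bigl(1+\sum_{i\in I}\frac{b_i}{a_i}\Bigr)\prod_{i\in I}a_i .$$

If $F_i(x)=0$, then $x_i\le p/(-p')$, and the inequality $pp''\le(p')^2$ gives $b_i\ge0$. So (5) holds and Corollary 4.1(a) applies. The Jacobian need not be $P_0$: for linear costs and $p(t)=e^{-t}$, its diagonal entries are $(2-x_i)e^{-t}$.

**Example 4.4.** Let $F_i(x)=g(x_i)+\eta h_i(x)$, where $g(t)=(t+\frac1{10})(t-1)(t-2)(t-3)$ and $h$ is a $C^2$ mapping with $h$ and $\nabla h$ bounded. Let $|\eta|$ be small. If $x\ge0$ and $F_i(x)=0$, then $x_i$ is close to $1$, $2$ or $3$. Hence $\beta$ is always empty, and

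$$\det\nabla F(x)_I=\prod_{i\in I}g'(x_i)+O(\eta)\ne0\qquad\text{for } I\subseteq Z(x).$$

Both signs occur, since $g'(1)>0>g'(2)$. By the implicit function theorem, the NCP has $3^n$ solutions, one near each point of $\{1,2,3\}^n$. Condition (G) holds, so Corollary 4.1(b) applies.

In contrast, $g(0)=-0.6$ and $g'(0)=-4.9$. By (18), when $\eta=0$ every point of $\{0,1,2,3\}^n$ is a strict local minimizer for $\phi_A$. For small $|\eta|$ there is a local minimizer near each of these points, and at least $4^n-3^n$ of them are spurious.

## 5. Concluding remarks

We have shown that, on compact sets and for small $\varepsilon$, the transformation (3) confines the hypotheses on $\nabla F$ to the sets where components of $F$ vanish. Table 1 compares the resulting conditions with that of [18].

**Table 1: Conditions that exclude spurious points**

| Function | Points | Sufficient condition | Region |
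|---|---|---|---|
| $\phi_A$ [18] | KKT | regular | $\mathbb R^n_+$ |
| $\phi_E^\varepsilon$, $\varepsilon\le\varepsilon_0(\delta,K)$ | KKT | $(\delta,K)$-regular | $\mathbb R^n_+$ |
| $\phi_A^\varepsilon$, $\varepsilon\le\varepsilon_0(F,X)$ | KKT | zero-regular on $X_0$ | compact $X$ |
| $\phi_A^\varepsilon$, $\varepsilon\le\varepsilon_0(F,X)$ | second-order KKT | $F\in C^2$; each point of $X_0$ zero-regular or zero-nonsingular | compact $X$ |

The thresholds in the last two rows come from compactness arguments. A small $\varepsilon$ also makes $f_\varepsilon$ steep near the sets $F_i=0$, and we have not estimated the resulting cost of minimization. The necessity in Theorem 2.3 concerns all subproblems of all nearby mappings, so a single NCP may be free of spurious KKT points without satisfying (5). We do not know whether N.2 can be removed from Theorem 3.1.
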